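# Minimax Regret of Payoff-Based Learning in Decision-Dependent Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who share a resource, and whose decisions move the data they face, often observe nothing but their own payoffs. For strongly monotone games of this kind, the SPADE algorithm guarantees $O(T^{7/8})$ performative regret and constraint violation while communicating in every round. We determine the minimax rate. Under the assumptions of SPADE it is $\Theta(T^{3/4})$. When the equilibrium is nondegenerate it is $\Theta((T/\log T)^{3/4})$. More generally, for a nondegenerate equilibrium and gradients of Hölder order $s\ge1$, it is

$$T^{1-\frac{s^2}{2s+2}}(\log T)^{-\frac{s(s+2)}{2s+2}}\quad\text{if }s<\sqrt2,\qquad\qquad T^{\frac2{s+2}}\quad\text{if }s\ge\sqrt2 .$$

No bound on the expected distance to equilibrium can give these nondegenerate rates. We reach them by making the players' actions nearly unbiased. Our algorithms are decentralized, incur $O(1)$ constraint violation, and exchange only polylogarithmically many numbers.

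## 1 Introduction

A price, a bid or a forecast can change the population from which later data are drawn. Performative prediction (Perdomo et al., 2020) models this feedback, and Narang et al. (2023) extended it to competing learners. Yan & Cao (2024) added coupled constraints and a communication network, and computed the performatively stable equilibrium (PSE) from stochastic gradients.

Our starting point is SPADE (Anonymous, 2027), which needs just one noisy payoff per player and round. Its main theorem bounds each player's regret, and the cumulative constraint violation, by $O(T^{7/8})$. The proof bounds the distance to the PSE and then applies Lipschitz continuity.

That route has a limit. With gradients of Hölder order $s$, the minimax distance after $T$ noisy payoffs has order $T^{-s/(2s+2)}$, even for one player with an interior optimum (Polyak & Tsybakov, 1990). Summing distances therefore cannot beat $T^{3/4}$ for $s=1$, or $\sqrt T$ for any $s$. But regret is a signed expectation. Its first-order term depends on the *bias* of the actions, and their fluctuations enter only at second order. We find the best trade-off between the two.

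| Work | Feedback | Setting | Regret | Violation | Communication rounds |
|---|---|---|---|---|---|
| Yan & Cao (2024) | gradient | $s=1$ | $O(T^{3/4})$ | $O(T^{3/4})$ | $T$ |
| SPADE | payoff | $s=1$ | $O(T^{7/8})$ | $O(T^{7/8})$ | $T$ |
| Theorems 1, 3 | payoff | $s=1$ | $\Theta(T^{3/4})$ | $O(1)$ | polylog $T$ |
| Theorems 2, 3 | payoff | nondegenerate, $s=1$ | $\Theta((T/\log T)^{3/4})$ | $O(1)$ | polylog $T$ |
| Theorems 2, 3 | payoff | nondegenerate, $s\ge\sqrt2$ | $\Theta(T^{2/(s+2)})$ | $O(1)$ | polylog $T$ |

Table 1: Guarantees under coupled constraints. The lower bounds concern the larger of regret and violation.

**Our contributions.**

1. **Arbitrary equilibria.** In §3.1, a batched iteration (BIT) attains regret $O(T^{3/4})$ under the assumptions of SPADE, with constant violation and polylogarithmic communication.
2. **Nondegenerate equilibria.** Our main result, in §3.2, is that a debiased version (DEBIT) beats every distance-based bound. The gain is logarithmic for $s=1$ and polynomial for every $s>1$.
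3. **Optimality.** In §3.3 we match both results for every $s\ge1$, including the logarithmic factors. In particular, nondegeneracy cannot be dropped.

**Related work.** Without coupled constraints, bandit learning in strongly monotone games reaches mean-square error $\tilde O(T^{-1/2})$ (Ba et al., 2021; Drusvyatskiy et al., 2022). With affine coupled constraints, Tatarenko & Kamgarpour (2025) obtain $T^{-1/4+o(1)}$ from one-point feedback. Tatarenko et al. (2026) treat nonlinear constraints with exact gradients. These rates all concern distance to equilibrium.

We borrow several tools:

- The normal map is due to Robinson (1992), and higher-order differences to Fabian (1967). Lei & Shanbhag (2018) used growing batches in games.
- Antithetic sampling and multilevel telescoping come from simulation (Hammersley & Morton, 1956; Giles, 2008). Asi et al. (2021) used telescoping to estimate a minimizer with small bias from stochastic gradients.
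- Our Newton correction uses a sampled Neumann series (Agarwal et al., 2017). It pairs resolutions in the spirit of the higher-order estimators of Robins et al. (2008).
- Polynomial approximation as the source of logarithmic factors goes back to Lepski et al. (1999) and Cai & Low (2011). Bias–variance lower bounds are studied by Low (1995) and Derumigny & Schmidt-Hieber (2023).

## 2 Preliminaries

Player $i\in[n]$ knows its action set $\Omega_i\subset\mathbb R^d$ and its constraint function $g_i:\Omega_i\to\mathbb R^m$. It does not know its cost $J_i$ or its distribution map $\mathcal D_i$. Put

$$D=nd,\qquad \Omega=\prod_i\Omega_i,\qquad g(\theta)=\sum_i g_i(\theta_i),\qquad K=\{\theta\in\Omega:g(\theta)\le0\}.$$

In round $t$ the players choose an *intended* profile $\theta^t\in\Omega$ and a *deployed* profile $\psi^t\in\Omega$. Player $i$ sees only $J_i(\xi_i^t;\psi^t)$, where $\xi_i^t$ is a fresh sample. As in SPADE, sampling from $\mathcal D_i(\theta^t)$ targets the PSE, and sampling from $\mathcal D_i(\psi^t)$ targets the Nash equilibrium. In each round, neighbors in a connected graph may exchange $O(1)$ real numbers.

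We treat both sampling models at once. Let $f_i(\psi;\theta)$ be the mean observation, and set $F_i(\theta)=\nabla_{\psi_i}f_i(\psi;\theta)|_{\psi=\theta}$.

**Definition 1 (Equilibrium, regret and violation).** The variational equilibrium is the point $\theta^*\in K$ with $\langle F(\theta^*),\theta-\theta^*\rangle\ge0$ for all $\theta\in K$. Regret and violation are

$$\mathcal R_i(T)=\sum_{t=1}^T\mathbb E\big[f_i(\theta_i^t,\theta^*_{-i};\theta^*)-f_i(\theta^*;\theta^*)\big],\qquad \mathcal R_g(T)=\mathbb E\Big|\Big[\sum_{t=1}^Tg(\theta^t)\Big]_+\Big|.$$

In the two sampling models, $\mathcal R_i$ is exactly the PSE regret and the Nash regret of the SPADE paper.

We write $|\cdot|$ for the Euclidean or operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $n,d,m,s$, bounds on the sets $\Omega_i$, and the constants in the assumptions in force.

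### 2.1 Standing assumptions

**Assumption 1.** Each $\Omega_i$ is compact and convex, and contains a ball with center $o_i$ and radius $R_i>0$. Each $g_i$ is convex and Lipschitz, and $g(\theta^\circ)\le-\zeta\mathbf 1$ for some $\theta^\circ\in\Omega$ and $\zeta>0$. Observations have second moment at most $V$. The map $F$ is $\mu$-strongly monotone.

**Assumption 2 (Smoothness of order $s\ge1$).** The maps $(\psi,\theta)\mapsto\nabla_{\psi_i}f_i(\psi;\theta)$ and their derivatives up to order $\lceil s\rceil-1$ are bounded by $H$. The derivatives of that order are $(s+1-\lceil s\rceil)$-Hölder with constant $H$.

The hypotheses of SPADE's Theorem 1 imply both assumptions with $s=1$. In that paper's notation, $\nabla_{\psi_i}f_i$ is bounded by $G_i$ and is $L_i$-Lipschitz in $\psi$. By Kantorovich–Rubinstein duality it is $L_i\varepsilon_i\max_j\sqrt{p_{ij}}$-Lipschitz in $\theta$. Hence $F$ is $\widetilde\mu$-strongly monotone. The second moments are at most $2V_i+8nG_i^2C^2$. In the Nash model, $F$ is the pseudogradient of the performative risks, which that paper also takes to be strongly monotone and Lipschitz.

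Fix a Lipschitz constant $L>\mu$ of $F$, and put $\eta=\mu/L^2$ and $\varrho=(1-\mu^2/L^2)^{1/2}$. Let $P$ be the projection onto $K$. The *normal map* is

$$\Phi(z)=z-Pz+\eta F(Pz).$$

The map $z\mapsto z-\Phi(z)$ is a $\varrho$-contraction. Its fixed point is $z^*=\theta^*-\eta F(\theta^*)$, with $Pz^*=\theta^*$, and

$$(1-\varrho)|z-z^*|\le|\Phi(z)|\le2|z-z^*|.\tag{1}$$

The next assumption concerns the geometry of the constraints at the equilibrium. It asks for no further smoothness of the costs.

**Assumption 3 (Nondegeneracy).** There are a matrix $M$ and a constant $H'$ such that $|P(z^*+u)-\theta^*-Mu|\le H'|u|^2$ for all $u$.

**Proposition 1.** *Under Assumptions 1–2, Assumption 3 holds in each of the following cases.*

*(a) Near $\theta^*$, the set $K$ is defined by finitely many convex $C^3$ inequalities, and the active ones have linearly independent gradients and positive multipliers.*

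*(b) The set $K$ is semialgebraic, and each $J_i$ is replaced by $J_i-\langle\tau_i,\psi_i\rangle$, where $\tau\in\mathbb R^D$ lies outside a null set.*

## 3 Main algorithms and results

The players know $s$ and the constants in Assumptions 1–2 other than $\zeta$. They need neither the horizon nor a bound on the multipliers.

Both algorithms run in epochs with budgets $N=4,8,16,\dots$. Statements about one epoch are meant for $N$ above a constant, since earlier epochs cost $O(1)$ in total. Fix a cube $\mathcal Z=[-C_0,C_0]^D$ that contains $z^*+[-1,1]^D$, and let $\Pi$ clip each coordinate to it. Each player stores its own block of every iterate.

**Lemma 1 (Projection).** *Let $z\in4\mathcal Z$ and $0<\beta\le1/2$. In $O(\log(1/\beta))$ communication rounds, the players can deterministically compute $\tilde Pz\in K$ with $|\tilde Pz-Pz|\lesssim\sqrt\beta$.*

In epoch $N$ we take $\beta=\exp(-\log^2N)$. While communicating, the players repeat their last intended profile.

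**Lemma 2 (Query).** *Let $z\in2\mathcal Z$, $h\in[1/N,1]$ and $b\in\mathbb N$. A fixed number $\Theta(b)$ of rounds with intended profile $\tilde Pz$ yields a vector $\hat\Phi=\hat\Phi(z;h,b)$ with*

$$|\mathbb E\hat\Phi-\Phi(z)|\lesssim h^s,\qquad\|\hat\Phi-\mathbb E\hat\Phi\|_2\lesssim\frac1{h\sqrt b}.$$

*Its coordinates are independent, and its mean does not depend on $b$. The constants do not involve $\zeta$.*

We call this a *query* at $z$ with bandwidth $h$ and batch $b$. Distinct queries use fresh samples.

### 3.1 BIT: a batched iteration for arbitrary equilibria

The routine $\mathrm{BIT}(b,\gamma)$ starts from $z_0=0$ and iterates

$$z_{j+1}=\Pi\big[z_j-\hat\Phi(z_j;b_j^{-\gamma},b_j)\big],\qquad b_j=\lceil\varrho^{-j}\rceil.\tag{2}$$

It returns $z_{j+1}$ for the first $j$ with $b_j\ge b$.

**Theorem 1 (BIT).** *Under Assumptions 1–2, run $\mathrm{BIT}(N,\frac1{2s+2})$ in epoch $N$. Then, for all $i$ and $T\ge2$,*

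$$|\mathcal R_i(T)|\lesssim T^{\frac{s+2}{2s+2}}.$$

*Every intended profile after the first $O(1)$ rounds lies in $K$, so $\mathcal R_g(T)=O(1)$. Only $O(\log^5T)$ of the first $T$ rounds involve communication.*

The proof is in Appendix B.

### 3.2 DEBIT: a debiased iteration for nondegenerate equilibria

Define

$$\varphi_s(T)=\begin{cases}T^{-\frac{s^2}{2s+2}}(\log T)^{-\frac{s(s+2)}{2s+2}},&1\le s<\sqrt2,\\[2pt] T^{-\frac s{s+2}},&s\ge\sqrt2.\end{cases}$$

DEBIT rests on an estimator of $z^*$ whose bias is bounded at the same order as its mean *squared* error.

**Proposition 2 (Nearly unbiased estimation).** *Under Assumptions 1–3, there is a procedure that makes $O(\log^2N)$ queries, with predetermined batches of total size $\Theta(N)$, and returns $\hat z_N\in\mathcal Z$ such that*

$$|\mathbb E\hat z_N-z^*|+\mathbb E|\hat z_N-z^*|^2+\frac1N\sum_{\text{queries }(z,h,b)}b\,\mathbb E|z-z^*|^2\lesssim\varphi_s(N).\tag{3}$$

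*If $s\le2$, then also $\sum_{\text{queries}}bh^2\lesssim N\varphi_s(N)$.*

The query points themselves may be badly biased, and they are charged regret. DEBIT cancels this by reflection. Starting from $\hat z_2=0$, epoch $N$ proceeds as follows.

1. Run the procedure of Proposition 2 to compute $\hat z_N$.
2. After each round of a query at $z$, insert one round with intended and deployed profile $\tilde P(2\hat z_{N/2}-z)$, and discard its payoffs.

**Theorem 2 (DEBIT).** *Under Assumptions 1–3, for all $i$ and $T\ge2$,*

$$|\mathcal R_i(T)|+\sum_{t=1}^T\mathbb E|\theta^t-\theta^*|^2\lesssim T\varphi_s(T).$$

*The feasibility and communication guarantees of Theorem 1 also hold. In particular, the regret is $O((T/\log T)^{3/4})$ for $s=1$ and $O(\sqrt T)$ for $s=2$.*

**Proof idea.** Reflection reduces the theorem to Proposition 2. For $s\ge2$, iteration (2) with a smaller bandwidth suffices.

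For $s<2$, we locate $z^*$ to accuracy $\epsilon$ and take a Newton step. Nonlinearity leaves a bias $\epsilon^s$, and measuring $\Phi$ at bandwidth $\epsilon$ gives a variance $1/(N\epsilon^2)$. These balance at $\epsilon=N^{-1/(s+2)}$. Since we can locate $z^*$ only to accuracy $N^{-s/(2s+2)}$, this balance is attainable exactly when $s\ge\sqrt2$.

Below that threshold, we average Newton steps from random starting points. Polynomial weights concentrate the average near the unknown $z^*$ and gain the logarithmic factor. Appendix C gives the details.

Definition 1 follows SPADE in charging only intended actions. For $s\le2$, the gain can survive when exploration is charged as well.

**Corollary 1.** *Suppose also that $s\le2$ and that $\theta^*$ is interior to $\Omega$; the coupled constraints may still bind. With suitable deployments in the inserted rounds, the regret bound of Theorem 2 holds with $\psi_i^t$ in place of $\theta_i^t$. The constant then also depends on $\operatorname{dist}(\theta^*,\partial\Omega)$.*

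### 3.3 Matching lower bounds

**Theorem 3 (Optimality).** *Fix $s\ge1$, $n=2$ and $d=m=1$. There are values of the constants in Assumptions 1–3, and $c>0$, such that the following holds for all large $T$. For every algorithm, even one that is centralized, randomized and knows $T$:*

*(a) some game satisfying Assumptions 1–2 has $\max\{\mathcal R_1,\mathcal R_2,\mathcal R_g\}\ge c\,T^{(s+2)/(2s+2)}$;*

*(b) some game satisfying Assumptions 1–3 has $\max\{\mathcal R_1,\mathcal R_2,\mathcal R_g\}\ge c\,T\varphi_s(T)$.*

*These games also satisfy the hypotheses of SPADE's Theorem 1, and the bounds hold in both sampling models.*

The proof is in Appendix D.

**Conclusion.** Theorems 1–3 settle the dependence on $T$ at every order of smoothness, with and without nondegeneracy. The gain in Theorem 2 uses cancellation in expectation, so it is not a pathwise bound. As in SPADE, exploratory deployments may leave $K$. Our local step is heavier than SPADE's, because each player solves convex programs involving its own $g_i$. We have not optimized the dependence on dimension, and we do not address adaptation to unknown $s$.

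## References

- N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- Anonymous. SPADE: Stochastic payoff-based algorithm for decentralized equilibria in decision-dependent games with coupled constraints. Submitted to ICLR 2027.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- W. Ba, T. Lin, J. Zhang, Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2021.
- S. Bubeck. *Convex Optimization: Algorithms and Complexity*. 2015.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023.
- D. Drusvyatskiy, M. Fazel, L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *CDC*, 2022.
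- V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 1967.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- J. Hammersley, K. Morton. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 1956.
- J. Lei, U. Shanbhag. Distributed variable sample-size gradient-response and best-response schemes for stochastic Nash equilibrium problems over graphs. arXiv:1811.11246, 2018.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- M. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 1995.
- A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *JMLR*, 2023.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
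- B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
- S. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 1992.
- T. Tatarenko, M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.
- T. Tatarenko, P. Latafat, A. Bemporad. A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints. arXiv:2611.10172, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. 1998.
- W. Yan, X. Cao. Decentralized noncooperative games with coupled decision-dependent distributions. *NeurIPS*, 2024.

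## A Auxiliary lemmas

We first record two facts. Since $\mathcal Z$ contains the unit ball around $z^*$,

$$|\Pi x-z^*|\le|x-z^*|,\qquad|\Pi x-x|\le|x-z^*|^2.\tag{4}$$

Next, suppose $s>1$ and Assumption 3 holds. Composing the expansions of $F$ and $P$ gives, for bounded $u$,

$$\Phi(z^*+u)=Au+O\big(|u|^{\min(s,2)}\big),\qquad|I-A|\le\varrho.\tag{5}$$

Here $I-A=(I-\eta F'(\theta^*))M$ is the derivative at $z^*$ of a $\varrho$-contraction.

**Proof of Proposition 1.** Since $P$ is nonexpansive, it suffices to show that $P$ is $C^2$ near $z^*$.

(a) Let $c_l\le0$ be the active constraints. Consider the $C^2$ system

$$x-z+\sum_l\nu_l\nabla c_l(x)=0,\qquad c_l(x)=0\ \text{ for all }l.$$

At $z=z^*$ it has a solution with $x=\theta^*$ and $\nu>0$. Its Jacobian in $(x,\nu)$ is invertible there, because $I+\sum_l\nu_l\nabla^2c_l\succ0$ and the gradients are independent. The implicit function theorem gives a local $C^2$ solution. Its multipliers stay positive and the inactive constraints stay slack, so $x=Pz$.

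(b) The map $P$ is semialgebraic, hence $C^2$ outside a closed null set $S$ (van den Dries, 1998, Chapter 7). The tilt leaves $\mu$ and $L$ unchanged and replaces $\Phi$ by $\Phi-\eta\tau$. The new zero lies in $S$ only if $\eta\tau\in\Phi(S)$. This set is null because $\Phi$ is Lipschitz. ∎

**Proof of Lemma 1.** Let

$$\mathcal L(x,\lambda)=\tfrac12|x-z|^2+\langle\lambda,g(x)+\beta\mathbf 1\rangle.$$

For $\lambda\ge0$, each player can compute its block of the minimizer $x(\lambda)$ over $\Omega$. One sum along a spanning tree gives the concave dual value $q(\lambda)=\mathcal L(x(\lambda),\lambda)$ and its supergradient $g(x(\lambda))+\beta\mathbf 1$.

On a cube in $\mathbb R^m$, the ellipsoid method maximizes a concave function to accuracy $O(\sup|q|\,e^{-k/(2m^2)})$ using $k$ such evaluations (Bubeck, 2015, Theorem 2.4; use bisection if $m=1$). On $[0,1/\beta]^m$ we have $|q|\lesssim1/\beta$. So $O(\log(1/\beta))$ evaluations find a $\beta^4$-optimal $\lambda$ in this cube. If $g(x(\lambda))\le0$, return $x(\lambda)$. Otherwise halve $\beta$ and repeat.

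Suppose $\beta$ is below a small constant $\beta_0\le\zeta/2$. Let $x_\beta$ be the projection of $z$ onto $\{x\in\Omega:g(x)\le-\beta\mathbf 1\}$. This problem has Slater margin $\zeta/2$, so it has a multiplier of size $O(1/\zeta)$, which lies in the cube. Strong convexity and strong duality give

$$\tfrac12|x(\lambda)-x_\beta|^2\le\mathcal L(x_\beta,\lambda)-q(\lambda)\le\beta^4.$$

Hence $g(x(\lambda))\le(-\beta+O(\beta^2))\mathbf 1\le0$, and the test succeeds. The point $(1-\beta/\zeta)Pz+(\beta/\zeta)\theta^\circ$ satisfies the tightened constraint, so

$$|x_\beta-Pz|^2\le|x_\beta-z|^2-|Pz-z|^2\lesssim\beta.$$

Thus there are only $O(1)$ halvings, and the output has the stated accuracy. If the test succeeds while $\beta\ge\beta_0$, the accuracy claim holds because $K$ is bounded. ∎

**Proof of Lemma 2.** Put $\theta=\tilde Pz$ and $\bar s=\lceil s\rceil$. By Lagrange interpolation, there are weights with $\sum_{l=0}^{\bar s}\omega_l\,Q(l/\bar s)=Q'(0)$ for every polynomial $Q$ of degree at most $\bar s$.

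Treat each player $i$ and each of its coordinates $c$ in separate rounds. Let $v_\pm=o_i\pm R_ie_c-\theta_i$. For each sign and each $l$, deploy $(\theta_i+(lh/\bar s)v_\pm,\theta_{-i})$ for $b$ rounds. This profile lies in $\Omega$ by convexity. Let $\bar Y_{l,\pm}$ be player $i$'s average observation, and set

$$\hat F_{ic}=\frac1{2R_ih}\sum_l\omega_l(\bar Y_{l,+}-\bar Y_{l,-}),\qquad\hat\Phi=z-\theta+\eta\hat F.$$

The function $t\mapsto f_i(\theta_i+tv_\pm,\theta_{-i};\theta)$ is within $O(t^{s+1})$ of its Taylor polynomial of degree $\bar s$. Since $v_+-v_-=2R_ie_c$, we get $\mathbb E\hat F=F(\theta)+O(h^s)$. Each coordinate has variance $O(1/(bh^2))$. Finally, $|\theta-Pz|\le N^{-s}\le h^s$ for large $N$. ∎

## B Convergence of BIT

**Lemma 3.** *Under Assumptions 1–2, if $\frac1{2s+2}\le\gamma<\frac12$, then $\|z_j-z^*\|_2\lesssim b_j^{\gamma-1/2}$.*

**Proof.** The condition on $\gamma$ gives $b_j^{-\gamma s}\le b_j^{\gamma-1/2}$. By (4), the contraction property and Lemma 2,

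$$\|z_{j+1}-z^*\|_2\le\varrho\|z_j-z^*\|_2+C\varrho^{(1/2-\gamma)j}.$$

Since $\varrho<\varrho^{1/2-\gamma}$, unrolling this recursion proves the claim. ∎

**Proof of Theorem 1.** Epoch $N$ lasts $\Theta(N)$ rounds, so only epochs with $N\lesssim T$ begin by time $T$. Each uses $O(\log^2N)$ projections of $O(\log^2N)$ rounds, which gives the communication bound. Once the first projection is complete, every intended profile is an output of $\tilde P$ and lies in $K$.

A communication round contributes $O(1)$ to the regret. A round of the query at $z_j$ contributes $O(|z_j-z^*|+1/N)$ in absolute value. By Lemma 3, the queries of epoch $N$ contribute

$$O\Big(\sum_jb_j^{1-\frac s{2s+2}}\Big)=O\big(N^{\frac{s+2}{2s+2}}\big).$$

Summing over epochs completes the proof. ∎

## C Convergence of DEBIT

### C.1 From estimation to regret

**Proof of Theorem 2, given Proposition 2.** Feasibility and communication follow as in Theorem 1. The constructions below also pool some query outputs among the players, which takes $O(1)$ rounds per query.

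Define

$$\mathrm{reg}_i(z)=f_i((Pz)_i,\theta^*_{-i};\theta^*)-f_i(\theta^*;\theta^*).$$

By Assumptions 2–3, there is a bounded vector $G_i$ with $\mathrm{reg}_i(z)=\langle G_i,z-z^*\rangle+O(|z-z^*|^2)$. Writing $\hat z=\hat z_{N/2}$, we obtain

$$\mathrm{reg}_i(z)+\mathrm{reg}_i(2\hat z-z)=2\langle G_i,\hat z-z^*\rangle+O\big(|z-z^*|^2+|\hat z-z^*|^2\big).\tag{6}$$

Replacing $P$ by $\tilde P$ adds $O(1/N)$. Take expectations and apply (3) at $N/2$ and at $N$. Any deterministic collection of pairs of rounds in epoch $N$ then contributes $O(N\varphi_s(N))$ to the regret in absolute value.

Once communication rounds are deleted, the schedule of pairs is deterministic. The first $T$ actual rounds differ from the first $\lfloor T/2\rfloor$ pairs in $O(\log^5T)$ rounds. Summing over dyadic $N$,

$$|\mathcal R_i(T)|\lesssim\log^5T+\sum_{N\lesssim T}N\varphi_s(N)\lesssim T\varphi_s(T).$$

The squared distances in a pair are bounded by the remainder in (6), up to $O(1/N)$. They therefore obey the same bound. ∎

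**Proof of Corollary 1.** Suppose a query round deploys $\theta+w$, where $|w|\lesssim h$. If the inserted round intends $\theta'$, let it deploy $P_\Omega(\theta'-w)$. Since $\theta^*$ is interior, $|P_\Omega x-x|\lesssim|x-\theta^*|^2$. The terms linear in $w$ cancel, so (6) holds for the deployed pair with an extra $O(h^2)$. The last statement of Proposition 2 bounds the sum of these extra terms. ∎

The rest of this appendix proves Proposition 2.

### C.2 The case $s\ge2$

Return the output of $\mathrm{BIT}(N,\frac1{s+2})$. Lemma 3 gives $\mathbb E|z_j-z^*|^2\lesssim b_j^{-s/(s+2)}$, and its proof gives the same bound before clipping. Taking expectations in (2), and using Lemma 2, (4) and (5),

$$|\mathbb Ez_{j+1}-z^*|\le\varrho|\mathbb Ez_j-z^*|+Cb_j^{-s/(s+2)}.$$

Since $s/(s+2)<1$, this yields $|\mathbb Ez_j-z^*|\lesssim b_j^{-s/(s+2)}$. Also $\sum_jb_j^{2/(s+2)}\lesssim N\varphi_s(N)$, which proves (3). For $s=2$, the bandwidth sum is $\sum_jb_j^{1/2}\lesssim N\varphi_2(N)$. ∎

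### C.3 A Newton correction, and the case $\sqrt2\le s<2$

For $1\le s<2$, choose parameters as follows, with $h=b^{-\gamma}$ and $r=b^{\gamma-1/2}$.

| Range | $b$ | $\gamma$ | $\epsilon$ | $a$ |
|---|---|---|---|---|
| $1\le s<\sqrt2$ | $\lceil N/\log N\rceil$ | $\frac1{2s+2}$ | $r/\log N$ | $\epsilon^{1/s}$ |
| $\sqrt2\le s<2$ | $N$ | $\frac s{2s+4}$ | $r$ | $\epsilon^{s/2}$ |

Put $\Gamma=1/(a\epsilon\sqrt b)$. It equals $(\log N)^{1+1/s}$ in the first row and $1$ in the second. Substitution gives

$$\epsilon^s\asymp\varphi_s(N),\qquad a^s\le\epsilon\le a,\qquad h^2+r^2+\Gamma^4a^2\lesssim\epsilon^s.\tag{7}$$

Moreover, for some $c=c(s)>0$,

$$\epsilon/a\le N^{-c}\ \text{ if }s>1,\qquad a^2\le N^{-c}\epsilon^s\ \text{ if }s<\sqrt2.\tag{8}$$

**The pilot.** For odd $\ell$, let $y\in\mathcal Z$ be the coordinatewise median of $\ell$ independent runs of $\mathrm{BIT}(b,\gamma)$. By Lemma 3 and Chebyshev's inequality, there is $C_1$ such that one coordinate of one run errs by more than $C_1rt$ with probability at most $(4t)^{-2}$. The median errs by that much only if at least half the runs do. Hence

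$$\Pr(|y-z^*|_\infty>C_1rt)\le D(2t)^{-\ell}\qquad(t\ge1).\tag{9}$$

We will always have $\ell b\asymp N$. By Lemma 3, the pilot contributes $O(Nr^2)$ and $O(Nh^2)$ to the two query sums in Proposition 2. Both are $O(N\epsilon^s)$ by (7).

**Increments.** Given $z$, a bandwidth $h_0$ and batches $m_j$, define

$$\Delta_0=\hat\Phi(z;h_0,m_0),\qquad\Delta_j=\hat\Phi(z;2^{-j}h_0,m_j)-\hat\Phi(z;2^{1-j}h_0,m_j)\quad(j\ge1).$$

Lemma 2 gives

$$\begin{gathered}|\mathbb E\Delta_j|\lesssim2^{-js}h_0^s+\mathbf 1_{j=0}|\Phi(z)|,\qquad\|\Delta_j-\mathbb E\Delta_j\|_2\lesssim\frac{2^j}{h_0\sqrt{m_j}},\\ \sum_{j\le j_*}\mathbb E\Delta_j=\Phi(z)+O(2^{-j_*s}h_0^s).\end{gathered}\tag{10}$$

Write $\delta(z)=1+|z-z^*|/\epsilon$.

**Lemma 4 (Newton correction).** *There is an integer $p=p(s)$ with the following property. For any $z$ within distance $1/2$ of $\mathcal Z$, the players can compute a random $\mathcal N(z)\in\mathcal Z$ such that*

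$$|\mathbb E\mathcal N(z)-z^*|\lesssim\epsilon^s\delta(z)^p,\qquad\|\mathcal N(z)-z^*\|_2\lesssim\Gamma^2a\,\delta(z)^p.$$

*This uses $O(\log N)$ queries of total batch $O(b)$. Each lies within $2a$ of $z$ and has bandwidth at most $2a$.*

**Proof.** If $s=1$, then $a=\epsilon$ and we take $\mathcal N(z)=\Pi z$.

Let $s>1$, $u=z-z^*$ and $\delta=\delta(z)$. Take $p\ge\max(6,1/c)$, with $c$ from (8). If $|u|>a$, then $\delta^p\ge N$, and both bounds hold for any output in $\mathcal Z$. So in the analysis we may assume $|u|\le a$.

*Step 1: Jacobians.* Let $\hat A(q,b')$ have columns $[\hat\Phi(z+qe_c;q,b')-\hat\Phi(z;q,b')]/q$, and let $A_q$ be its mean. By (5) and Lemma 2,

$$|A_q-A|\lesssim\frac{|u|^s+q^s}q,\qquad\|\hat A(q,b')-A_q\|_2\lesssim\frac1{q^2\sqrt{b'}}.\tag{11}$$

*Step 2: a coarse inverse.* Put $\varrho'=(1+\varrho)/2$, and choose $l_0=O(\log N)$ with $(\varrho')^{l_0}\le1/N$. Take independent copies $\hat A^{(1)},\dots,\hat A^{(l_0)}$ of $\hat A(a,\lceil b/l_0\rceil)$. Each has bias $O(a^{s-1})=o(1)$ and fluctuation $O(\sqrt{l_0}\,\Gamma\epsilon/a)=o(1)$. Hence $\|I-\hat A^{(l)}\|_2\le\varrho'$. Define

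$$\hat B=\sum_{l=0}^{l_0}(I-\hat A^{(1)})\cdots(I-\hat A^{(l)}),\qquad B=\mathbb E\hat B.$$

By independence, $\|\hat B\|_2\lesssim1$ and $I-BA_a=(I-A_a)^{l_0+1}$. Therefore

$$|I-BA|\lesssim a^{s-1}.\tag{12}$$

Let $\hat B'$ be an independent copy of $\hat B$.

*Step 3: the estimator.* Put $j_*=\lceil\log_2(a/\epsilon)\rceil$. For $0\le j\le j_*$, let

$$\nu_j=2^{\min(j,j_*-j)},\qquad m_j=\lceil b\nu_j^{-1/2}\rceil,\qquad q_j=2^j\epsilon.$$

Then $\sum_jm_j\lesssim b$. Form the increments $\Delta_j$ with $h_0=a$, and the matrices $\hat A_j=\hat A(q_j,m_j)$. Fine increments are thus paired with coarse Jacobians, and conversely. Set

$$\hat u=\sum_{j=0}^{j_*}(2\hat B-\hat B\hat A_j\hat B')\Delta_j,\qquad\mathcal N(z)=\Pi(z-\hat u).$$

From (7), (10) and (11),

$$\begin{aligned}|\mathbb E\Delta_j|&\lesssim\delta\epsilon2^{-js},&\|\Delta_j\|_2&\lesssim\Gamma\delta\epsilon2^j\nu_j^{1/4},\\ |A_{q_j}-A|&\lesssim\delta^2q_j^{s-1},&\|\hat A_j\|_2&\lesssim\delta^2+\Gamma(a/\epsilon)4^{-j}\nu_j^{1/4}.\end{aligned}$$

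*Step 4: second moment.* The factors in each product are independent, and $\epsilon2^j+a2^{-j}\le3a/\nu_j$. So

$$\|\hat u\|_2\lesssim\Gamma^2\delta^3\sum_j\nu_j^{1/2}(\epsilon2^j+a2^{-j})\lesssim\Gamma^2\delta^3a\sum_j\nu_j^{-1/2}\lesssim\Gamma^2\delta^3a.$$

Together with $|u|\le a$ and (4), this proves the second claim.

*Step 5: bias.* By (5) and (10), $\sum_j\mathbb E\Delta_j=Au+O(\delta^2\epsilon^s)$. The identity $(2B-BAB)A=I-(I-BA)^2$ then gives

$$\mathbb E\hat u-u=-(I-BA)^2u+\sum_jB(A-A_{q_j})B\,\mathbb E\Delta_j+O(\delta^2\epsilon^s).$$

By (12) and $a^2\le\epsilon$, the first term is $O(a^{2s-2}\delta\epsilon)=O(\delta\epsilon^s)$. The $j$-th summand is $O(\delta^3\epsilon^s2^{-j})$. By (4) and (7), clipping changes the mean by $O(\Gamma^4\delta^6a^2)=O(\delta^6\epsilon^s)$. ∎

**Proof of Proposition 2 for $\sqrt2\le s<2$.** Take $\ell=2p+1$ and return $\hat z_N=\mathcal N(y)$. Since $r=\epsilon$, (9) gives $\mathbb E\delta(y)^{2p}\lesssim1$. Lemma 4 bounds the bias by $O(\epsilon^s)$ and the mean squared error by $O(a^2)=O(\epsilon^s)$. The Newton queries contribute $O(N(r^2+a^2))=O(N\epsilon^s)$ to both query sums. ∎

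### C.4 Polynomial weights, and the case $1\le s<\sqrt2$

Here the pilot's accuracy $r$ exceeds the target $\epsilon$ by a factor $\log N$. Note that $r=h^s=1/(h\sqrt b)$. Put $\bar r=6\sqrt D\,C_1r$.

For odd $k$, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Define the Jackson-type kernel

$$\Psi_k(x)=c_1k^D\prod_{c=1}^D\Big(\frac{\mathsf T_k(x_c)}{kx_c}\Big)^{2(p+D)},\qquad w_k(z)=\Psi_k\big(\Phi(z)/\bar r\big),$$

where $c_1>0$ is a constant fixed below. The polynomial $\Psi_k$ has degree $O(k)$. The absolute values of its coefficients sum to at most $e^{O(k)}$, since the corresponding sum for $\mathsf T_k$ is at most $3^k$.

**Lemma 5 (Estimating a weight).** *For every $C_2>0$ there are $C_3,c_0>0$ with the following property. Suppose $|\Phi(z)|\le\bar r$ and $k\le c_0\log N$. Then $O(k^2)$ queries at $z$, of total batch $O(kb)$ and bandwidth at most $h$, yield a real random variable $\hat W$ with*

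$$|\mathbb E\hat W-w_k(z)|\le e^{-C_2k},\qquad\|\hat W\|_2\le e^{C_3k}.$$

**Proof.** Form increments $\Delta_0,\dots,\Delta_{j_*}$ with $h_0=h$ and $m_j=\lceil2^{-j}b\rceil$, where $j_*$ is chosen below. For $\tau\in\mathbb C$, put

$$X(\tau)=\frac1{\bar r}\sum_{j=0}^{j_*}\tau^j\Delta_j,\qquad x(\tau)=\mathbb EX(\tau).$$

By (10), $|\mathbb E\Delta_j|\lesssim r2^{-j}$ and $\|\Delta_j\|_2\lesssim r2^{3j/2}$. So, with constants independent of $j_*$,

$$\sup_{|\tau|\le3/2}|x(\tau)|\lesssim1,\qquad\sup_{|\tau|\le1/4}\|X(\tau)\|_2\lesssim1,\qquad|x(1)-\Phi(z)/\bar r|\lesssim2^{-j_*}.$$

Take $2(p+D)k$ independent copies $X^{(1)},X^{(2)},\dots$ of $X$. In every monomial of $\Psi_k$, replace each power $x_c^l$ by $X_c^{(1)}(\tau)\cdots X_c^{(l)}(\tau)$. This gives a random polynomial $\hat G(\tau)$ with real coefficients. All factors in a monomial are independent, by Lemma 2. Hence $G(\tau):=\mathbb E\hat G(\tau)=\Psi_k(x(\tau))$, and

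$$|G(\tau)|\le e^{Ck}\ \text{ for }|\tau|=3/2,\qquad\|\hat G(\tau)\|_2\le e^{Ck}\ \text{ for }|\tau|=1/4.$$

Let $\hat W$ be the sum of the coefficients of $\tau^0,\dots,\tau^{j_*}$ in $\hat G$. Cauchy's formula on the two circles, with Minkowski's inequality on the smaller one, gives

$$|\mathbb E\hat W-G(1)|\le2e^{Ck}(2/3)^{j_*},\qquad\|\hat W\|_2\le2e^{Ck}4^{j_*}.$$

The gradient of $\Psi_k$ is at most $e^{O(k)}$ on bounded sets, so $|G(1)-w_k(z)|\le e^{O(k)}2^{-j_*}$. Taking $j_*$ to be a large constant multiple of $k$ proves both bounds. For small $c_0$, all bandwidths are at least $1/N$. ∎

**Proof of Proposition 2 for $1\le s<\sqrt2$.** Let $\ell$ be the least odd integer above $\log_2N$. By (9), the event $\mathcal E=\{|y-z^*|_\infty\le C_1r\}$ fails with probability at most $D/N\lesssim\epsilon^s$. The output and all query points will be bounded, so failure adds only $O(\epsilon^s)$ to (3). From now on we condition on a value of $y$ for which $\mathcal E$ holds.

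*Step 1: the weights concentrate at $z^*$.* Let $Z$ be uniform on the cube $Q=y+[-2C_1r,2C_1r]^D$. By (1), $|\Phi|\le\bar r$ on $Q$.

For odd $k$ and $|t|\le1$, we have $|\mathsf T_k(t)|=|\sin(k\arcsin t)|$. Thus $|\mathsf T_k(t)/(kt)|$ is at most $\min\{1,1/(k|t|)\}$, and is at least $2/\pi$ when $|t|\le1/k$. With (1), this gives

$$0\le w_k(z)\lesssim c_1k^D\big(1+k|z-z^*|/r\big)^{-2(p+D)}\qquad(z\in Q).$$

It also gives $w_k\gtrsim c_1k^D$ on the subcube $\{|z-z^*|_\infty\le C_1r/k\}\subset Q$.

Integrating these bounds, we can fix $c_1,c_2>0$ such that, for all odd $k$,

$$2c_2\le\mathbb Ew_k(Z)\le\tfrac12,\qquad\mathbb E\big[w_k(Z)(1+k|Z-z^*|/r)^p\big]\lesssim1.$$

Choose $C_2$ so that $e^{-C_2k}\le c_2k^{-p}$ for all $k\ge1$, and let $\hat W$ be the estimate of Lemma 5 at $Z$. For $k\le\log N$ we have $\delta(Z)\le(\log N/k)(1+k|Z-z^*|/r)$. Therefore

$$c_2\le\mathbb E\hat W\le1,\qquad\mathbb E\Big[\big|\mathbb E[\hat W\mid Z]\big|\,\delta(Z)^p\Big]\lesssim\Big(\frac{\log N}k\Big)^p.\tag{13}$$

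*Step 2: the estimator.* Fix $\chi>1$ with $(1-c_2)\chi^p<1$. Let $k_l$ be the least odd integer that is at least $\chi^l$. Let $l_*$ be the last index with $k_l\le c_0\log N$, where $c_0\le1$ may still be decreased. Define

$$v_0=\mathcal N(y),\qquad v_l=(1-\hat W_l)v_{l-1}+\hat W_l\,\mathcal N(Z_l),\qquad\hat z_N=\Pi v_{l_*}.$$

Here $Z_l$ is a fresh uniform point of $Q$, and $\hat W_l$ estimates $w_{k_l}(Z_l)$. Given $Z_l$, the variables $\hat W_l$ and $\mathcal N(Z_l)$ are independent. The triple $(Z_l,\hat W_l,\mathcal N(Z_l))$ is independent of $v_{l-1}$.

*Step 3: bias.* Put $e_l=|\mathbb Ev_l-z^*|$. Lemma 4 and (13) give

$$e_0\lesssim\epsilon^s\log^pN,\qquad e_l\le(1-c_2)e_{l-1}+C\epsilon^s\chi^{-lp}\log^pN.$$

Since $1-c_2<\chi^{-p}$ and $\chi^{l_*}\asymp c_0\log N$, we get $e_{l_*}\lesssim c_0^{-p}\epsilon^s$.

*Step 4: second moment.* We have $\Gamma\le\log^2N$, and $\delta\lesssim\log N$ on $Q$. Lemmas 4 and 5 give

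$$\|v_l-z^*\|_2\le2e^{C_3k_l}\big(\|v_{l-1}-z^*\|_2+Ca\log^{p+4}N\big),$$

and $\|v_0-z^*\|_2\lesssim a\log^{p+4}N$. The degrees grow geometrically, so $\sum_{l\le l_*}k_l\lesssim c_0\log N$. Hence

$$\|v_{l_*}-z^*\|_2\lesssim N^{C_4c_0}\,a\log^{p+4}N,$$

with $C_4$ independent of $c_0$. By (8), a small enough constant $c_0$ makes the square of this bound $O(\epsilon^s)$. By (4), clipping preserves this estimate and the bias estimate.

*Step 5: cost.* After the pilot there are $O(\sum_lk_l^2+l_*\log N)=O(\log^2N)$ queries. Their total batch is $O(b\sum_lk_l)=O(N)$. They lie within $O(r+a)$ of $z^*$ and have bandwidth $O(h+a)$. By (7), both query sums are $O(N\epsilon^s)$. ∎

## D Proof of Theorem 3

**The games.** Let $\Omega_1=\Omega_2=[-1,1]$ and $g_i(\theta_i)=\theta_i$. Let $\xi_1,\xi_2$ be independent standard Gaussians whatever the actions, so that the two sampling models coincide. Fix a smooth, compactly supported function $\upsilon$ with $\upsilon(t)=t$ on $[-1,1]$. Define

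$$\begin{aligned}J_1&=\xi_1-\psi_1+\tfrac12\psi_1^2+2\kappa'\epsilon^{s+1}\cos(\psi_1/\epsilon)-2\alpha h\,\upsilon(\psi_1/h),\\ J_2&=\xi_2-\psi_2+\tfrac12\psi_2^2.\end{aligned}$$

Here $h,\epsilon\in(0,1]$, $\kappa'\in\{0,\kappa\}$ and $|\alpha|\le\kappa h^s$, where $\kappa\le1/2$ is a small constant. Then $\partial^2J_1/\partial\psi_1^2\in[1/2,3/2]$. Assumptions 1–2 and the hypotheses of SPADE hold with constants independent of $h,\epsilon,\alpha$.

Suppose $|x|\le\min(h,1/2)$ and

$$\alpha=x-\kappa'\epsilon^s\sin(x/\epsilon).\tag{14}$$

Then $F(x,-x)=-\lambda(1,1)$ with $\lambda=1+x\in[1/2,3/2]$, so $\theta^*=(x,-x)$. On a ball of fixed radius around $z^*=\theta^*+\eta\lambda(1,1)$, the map $P$ is the projection onto the line $\theta_1+\theta_2=0$. Assumption 3 therefore holds uniformly.

Each argument below fixes $h,\epsilon,\kappa'$ and uses finitely many values of $\alpha$. Let $\rho\ge0$ be the largest value of $\max\{\mathcal R_1,\mathcal R_2,\mathcal R_g\}/T$ among these games.

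**Small regret forces small bias.** Put $\bar\theta=T^{-1}\sum_t\theta^t$ and $B_i=\mathbb E_\alpha\bar\theta_i-\theta_i^*$. Strong convexity and Jensen's inequality give

$$-\lambda B_i+\tfrac14\mathbb E_\alpha(\bar\theta_i-\theta_i^*)^2\le\rho\quad(i=1,2),\qquad B_1+B_2\le\rho.$$

Thus $B_i\ge-2\rho$ and $B_1\le3\rho$. Writing $\mathsf m(\alpha)=\mathbb E_\alpha\bar\theta_1$, we conclude that

$$|\mathsf m(\alpha)-x|\le3\rho,\qquad\mathbb E_\alpha(\bar\theta_1-x)^2\le22\rho.\tag{15}$$

**Likelihood ratios.** Let $u_t=-2h\upsilon(\psi_1^t/h)$. Relative to $\alpha=0$, the law of the history has density

$$\Lambda_\alpha=\exp(\alpha S-\alpha^2U/2),\qquad S=\sum_tu_t\xi_1^t,\qquad U=\sum_tu_t^2\le\mathcal I:=CTh^2.$$

This holds for every real $\alpha$ and any adaptive choice of actions. For complex $\alpha$, we have $|\Lambda_\alpha|^2=\Lambda_{2\operatorname{Re}\alpha}\,e^{|\alpha|^2U}$. Hence

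$$\mathbb E_0|\Lambda_\alpha|^2\le e^{|\alpha|^2\mathcal I}.\tag{16}$$

In particular, $\mathsf m(\alpha)=\mathbb E_0[\bar\theta_1\Lambda_\alpha]$ extends to an entire function with $|\mathsf m(\alpha)|\le e^{|\alpha|^2\mathcal I/2}$.

**Part (b) for $s\ge\sqrt2$.** Take $\kappa'=0$ and $h=T^{-1/(s+2)}$. Use the two parameter values $0$ and $\alpha=\kappa h^s$. Then $\alpha^2\mathcal I\lesssim h^s\asymp\alpha$. By (15), (16) and Cauchy–Schwarz,

$$\alpha-6\rho\le\mathbb E_0[\bar\theta_1(\Lambda_\alpha-1)]\le\sqrt{22\rho\,(e^{\alpha^2\mathcal I}-1)}\lesssim\sqrt{\rho\alpha}.$$

Hence $\rho\gtrsim\alpha\asymp\varphi_s(T)$.

**Part (b) for $s<\sqrt2$.** Take $\kappa'=\kappa$, $h=(\log T/T)^{1/(2s+2)}$ and $r=\kappa h^s$. Then $r^2\mathcal I\lesssim\log T$, so $|\mathsf m|\le T^C$ on the disc $|\alpha|\le2r$, whatever $\epsilon$ is. By Cauchy's estimates, there is $k\asymp\log T$, independent of $\epsilon$, such that the degree-$k$ Taylor polynomial $Q$ of $\mathsf m$ satisfies $|\mathsf m-Q|\le1/T$ on $[-r,r]$.

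Now put $\epsilon=r/(10k)$. For $j=0,\dots,k+1$, let

$$x_j=(j+\tfrac12)\pi\epsilon,\qquad\alpha_j=x_j-(-1)^j\kappa\epsilon^s.$$

Both sequences are increasing and lie in $[0,r]$, and each pair satisfies (14). By (15),

$$\big|Q(\alpha_j)-\alpha_j-(-1)^j\kappa\epsilon^s\big|\le3\rho+1/T.$$

If $3\rho+1/T<\kappa\epsilon^s$, then $Q(\alpha)-\alpha$ alternates strictly in sign at $k+2$ points. This is impossible for a polynomial of degree at most $k$. Since $\epsilon^s\asymp\varphi_s(T)\gg1/T$, we get $\rho\gtrsim\varphi_s(T)$.

**Part (a).** Replace $\Omega_1$ by $[0,1]$. Take $\kappa'=0$, $h=T^{-1/(2s+2)}$ and $\alpha=\kappa h^s/2$, and use the three parameter values $0,\alpha,2\alpha$. Assumptions 1–2, the formula for $\theta^*$, and (15) all remain valid.

Now $\bar\theta_1\ge0$ and $\Lambda_\alpha=\Lambda_{2\alpha}^{1/2}e^{\alpha^2U/2}$. Cauchy–Schwarz gives

$$\mathsf m(\alpha)^2\le e^{\alpha^2\mathcal I}\,\mathsf m(0)\,\mathsf m(2\alpha),$$

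where $\alpha^2\mathcal I\lesssim1$. If $\rho\le\alpha/6$, then (15) turns this into $\alpha^2/4\lesssim\rho\alpha$. So in either case $\rho\gtrsim\alpha\asymp T^{-s/(2s+2)}$. Multiplying by $T$ completes the proof. ∎
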